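# Meta-Learning Generalization without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner is trained on finitely many tasks and is expected to adapt to new ones. Yin et al. (2020) support this expectation with a PAC-Bayes bound, which motivates their meta-regularizer on the weights. For $n$ tasks, their proof invokes McAllester's theorem $n+1$ times and joins the results by data processing and a union bound. We give a short, self-contained proof that uses none of these tools. It regards each task, together with its data, as one observation, and applies Markov's inequality to a single random variable. The resulting bound implies the original one with all of its constants. It is also two-sided and has no within-task term.

## 1 Introduction

Meta-learning algorithms use past tasks to learn how to adapt from a few examples. A flexible model may instead memorize those tasks and then fail on new ones. Yin et al. (2020) address this problem by penalizing the KL divergence between a distribution over meta-parameters and a fixed prior. Their main theorem shows that the same divergence controls the error on novel tasks.

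While the statement is simple, the proof has several layers. It separates the error due to sampling tasks from the error due to sampling validation points. The first is handled by McAllester's PAC-Bayes theorem, quoted without proof. For the second, the proof constructs a prior over adapted parameters for every task, applies the theorem to each, and returns to the meta-parameters by the data-processing inequality. A union bound with unequal confidence levels then combines the $n+1$ events.

This paper makes two contributions: 1) a proof of the theorem in which all of these layers are absent, including the appeal to a PAC-Bayes theorem, and 2) a sharper bound obtained at no extra cost. The main point is that the validation loss on a task is already an unbiased estimate of the error on new tasks, so the error need not be split. What remains takes one variance bound, one use of Jensen's inequality, two Gaussian integrals, and one use of Markov's inequality. The ingredients have precedents, which we credit in Section 5. Sections 3 and 4 and Appendix A.1 contain the entire proof.

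## 2 Preliminaries

We work in the setting of Yin et al. (2020, Section 4.3 and Appendix A.4). Independently for $i=1,\dots,n$, a task $\mathcal T_i$ is drawn from $p(\mathcal T)$. Its training set $\mathcal D_i$ and its validation set $\mathcal D_i^*$ are then filled with independent draws from $p(x,y\mid\mathcal T_i)$. We write $K=|\mathcal D_i^*|$, assume $n,K\ge2$, and denote all of the meta-training data by $\mathcal M$.

An adaptation rule $q(\phi\mid\theta,\mathcal D)$ turns meta-parameters $\theta$ and a training set into task parameters $\phi$. It may be deterministic, as in MAML. If the predictor also uses $\theta$, we include $\theta$ in $\phi$. The loss $\mathcal L(x,y,\phi)$ takes values in $[0,1]$. The adaptation rule, the loss, and a prior $P$ over $\theta$ are fixed before $\mathcal M$ is drawn, and all maps are measurable.

The error on novel tasks and the validation loss on task $i$ are

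$$
er(\theta)=\mathbb E_{\mathcal T,\mathcal D}\,\mathbb E_{\phi\sim q(\cdot\mid\theta,\mathcal D)}\,\mathbb E_{(x,y)\sim p(\cdot\mid\mathcal T)}\,\mathcal L(x,y,\phi),
$$

$$
\ell_i(\theta)=\mathbb E_{\phi\sim q(\cdot\mid\theta,\mathcal D_i)}\,\frac1K\sum_{(x,y)\in\mathcal D_i^*}\mathcal L(x,y,\phi).
$$

For a distribution $Q$ over $\theta$, put $er(Q)=\mathbb E_{\theta\sim Q}\,er(\theta)$ and $\widehat{er}(Q)=\frac1n\sum_i\mathbb E_{\theta\sim Q}\,\ell_i(\theta)$. The goal is to compare these two quantities for all $Q$ at once, so that $Q$ may be chosen after seeing $\mathcal M$.

## 3 The Generalization Gap in Meta-Learning

Although the data are sampled in two stages, the gap between the two errors is the deviation of an ordinary sample mean. Define

$$
\Delta(\theta)=er(\theta)-\frac1n\sum_{i=1}^n\ell_i(\theta),
\qquad
\Delta(Q)=\mathbb E_{\theta\sim Q}\,\Delta(\theta)=er(Q)-\widehat{er}(Q).
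$$

Fix $\theta$. Each $\ell_i(\theta)$ is the same function of the triple $(\mathcal T_i,\mathcal D_i,\mathcal D_i^*)$, and these triples are i.i.d. Given $(\mathcal T_i,\mathcal D_i)$, each validation point has law $p(x,y\mid\mathcal T_i)$, exactly like the test point in the definition of $er(\theta)$. Therefore

$$
\ell_1(\theta),\dots,\ell_n(\theta)\ \text{ are i.i.d. in }[0,1]\text{ with mean }er(\theta). \tag{1}
$$

The proof uses nothing else about meta-learning.

## 4 Bounding the Gap Using a Gaussian Average

### 4.1 Averaging over Data and Weights

We need two elementary inequalities, each valid for every real $\lambda$. For fixed $\theta$, property (1) gives

$$
\mathbb E_{\mathcal M}\,e^{\lambda\Delta(\theta)}\le e^{\lambda^2/(8n)}, \tag{2}
$$

because a variable in $[0,1]$ has variance at most $1/4$ under any law. For fixed $\mathcal M$ and any $Q$, Jensen's inequality gives

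$$
\mathbb E_{\theta\sim P}\,e^{\lambda\Delta(\theta)}\ge e^{\lambda\Delta(Q)-D_{\rm KL}(Q\|P)}. \tag{3}
$$

Appendix A.1 proves each in a few lines.

### 4.2 Averaging over the Exponent

The best value of $\lambda$ depends on $Q$ and on the data. We avoid choosing it by drawing it from a Gaussian. Recall that for $\lambda\sim\mathcal N(0,v)$,

$$
\mathbb E\,e^{u\lambda}=e^{vu^2/2},
\qquad
\mathbb E\,e^{w\lambda^2}=(1-2wv)^{-1/2}\quad\text{if }2wv<1. \tag{4}
$$

**Theorem 1.** *For any $\delta\in(0,1]$, with probability at least $1-\delta$, every distribution $Q$ satisfies*

$$
\bigl|er(Q)-\widehat{er}(Q)\bigr|\le\sqrt{\frac{D_{\rm KL}(Q\|P)+\log(\sqrt n/\delta)}{2(n-1)}}.
$$

*Proof.* Let $\lambda\sim\mathcal N(0,4(n-1))$, independent of everything else, and set

$$
Z=\mathbb E_\lambda\,\mathbb E_{\theta\sim P}\,e^{\lambda\Delta(\theta)}.
$$

This is a function of $\mathcal M$ alone. The integrand is positive, so we may exchange expectations. By (2) and (4),

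$$
\mathbb E_{\mathcal M}Z\le\mathbb E_\lambda\,e^{\lambda^2/(8n)}=\Bigl(1-\frac{n-1}{n}\Bigr)^{-1/2}=\sqrt n .
$$

By Markov's inequality, $Z\le\sqrt n/\delta$ with probability at least $1-\delta$. On this event, (3) and (4) give, for every $Q$,

$$
\frac{\sqrt n}{\delta}\ \ge\ Z\ \ge\ \mathbb E_\lambda\,e^{\lambda\Delta(Q)-D_{\rm KL}(Q\|P)}\ =\ e^{2(n-1)\Delta(Q)^2-D_{\rm KL}(Q\|P)}.
$$

Take logarithms and rearrange. (If the divergence is infinite, there is nothing to prove.) $\square$

### 4.3 Does This Recover the Original Guarantee?

It does. The following is the general statement from the appendix of Yin et al. Their Theorem 1 is the case $Q=\mathcal N(\theta;\theta_\mu,\theta_\sigma)$.

**Theorem 2** (Yin et al., 2020). *For any $\delta\in(0,1]$, with probability at least $1-\delta$, every distribution $Q$ satisfies*

$$
er(Q)\le\widehat{er}(Q)+\left(\sqrt{\frac1{2(K-1)}}+\sqrt{\frac1{2(n-1)}}\right)\sqrt{D_{\rm KL}(Q\|P)+\log\frac{n(K+1)}{\delta}}. \tag{5}
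$$

*Proof.* In Theorem 1, increase $\sqrt n$ to $n(K+1)$ and add $\sqrt{1/(2(K-1))}$ to the coefficient. $\square$

In their main text, Yin et al. write the empirical term with the negative log-likelihood, used as an upper bound on $\mathcal L$. This version follows too, since a pointwise larger empirical loss only increases the right side of (5).

The sharper bound still motivates meta-regularization. Let $L=\log(\sqrt n/\delta)$ and $\beta=1/\sqrt{8(n-1)L}$. Since $\sqrt{d+L}\le\sqrt L+d/(2\sqrt L)$, Theorem 1 bounds $er(Q)$ by the objective $\widehat{er}(Q)+\beta D_{\rm KL}(Q\|P)$ plus the constant $\sqrt{L/(2(n-1))}$.

We defer two complements to the appendix; neither is needed above. The original argument would also work if the validation sets were dependent across tasks, and Appendix A.2 shows that ours extends to that case. Appendix A.3 shows that Theorem 2 itself implies Hoeffding's tail inequality, so every proof must establish concentration of that strength.

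## 5 Related Work

PAC-Bayes analyses of meta-learning commonly separate an environment-level gap from a within-task gap (Pentina & Lampert, 2014; Amit & Meir, 2018). This is natural when the same points serve for adaptation and evaluation, since (1) can then fail. Yin et al. (2020) keep the separation for held-out validation data. Rezazadeh (2022) combines the two levels under a single Markov inequality, but still bounds an exponential moment at each level. Our proof of Theorem 2 has only one level.

Viewing a task's data set as one observation goes back to Baxter (2000) and Maurer (2005). Closest to Section 3 are Jose & Simeone (2021), who use the unbiasedness of the validation loss to remove the within-task term from a mutual-information bound on the expected gap. Chen et al. (2020) reach a similar conclusion through stability. Observation (1) is thus not new. We use it for a high-probability statement that is uniform over $Q$.

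The analytic tools are also classical. Inequality (2) is due to Hoeffding (1963), and we follow the proof in Boucheron et al. (2013). Inequality (3) is the easy half of the formula of Donsker & Varadhan (1975). Combining them at a fixed $\lambda$ gives Catoni's bound, in which $\lambda$ is often tuned by a union bound over a grid (see Alquier, 2024, Section 2.1). Integrating over $\lambda$ instead is the method of mixtures (Robbins, 1970).

Given (1), one could also deduce Theorem 2 by quoting a single-task PAC-Bayes theorem (McAllester, 1999; Maurer, 2004), which leaves the work inside the citation. The closest such result is that of Hellström & Durisi (2020, corrected version), whose single-task bound has exactly the constants of our Theorem 1. Their route starts from a bound on the exponential moment of $\Delta(\theta)^2$, itself obtained by a Gaussian integral (Wainwright, 2019, Theorem 2.6). One then changes measure, and needs a further Jensen step to pass from $\mathbb E_Q[\Delta(\theta)^2]$ to $\Delta(Q)^2$. We change measure while the exponent is still linear, so the Gaussian integral produces $\Delta(Q)^2$ directly. This removes the intermediate moment lemma and the further Jensen step.

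## 6 Conclusion and Discussion

The generalization theorem behind meta-regularization follows from an upper bound on the mean of one random variable and a pointwise lower bound on the same variable. No task-specific priors, data processing, or division of the confidence level are required.

The argument also clarifies the role of the validation set. For fixed $K$, the penalty in (5) does not vanish as the number of tasks grows. The penalty in Theorem 1 does vanish, for fixed $\delta$, whenever $D_{\rm KL}(Q\|P)=o(n)$. With independently sampled tasks and data, the term in $K$ is therefore a cost of splitting the error in two.

## A Appendix

### A.1 Proof of the Two Elementary Inequalities

**Inequality (2).** Let $X\in[0,1]$ have mean $\mu$, and put $\psi(s)=\log\mathbb E\,e^{s(\mu-X)}$. Then $\psi(0)=\psi'(0)=0$. Differentiating twice shows that $\psi''(s)$ is the variance of $X$ under the law reweighted in proportion to $e^{-sX}$. This variance is at most the reweighted mean of $(X-\frac12)^2$, hence at most $\frac14$. So $\psi(s)\le s^2/8$ for all real $s$. Taking $X=\ell_1(\theta)$ and using (1),

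$$
\mathbb E_{\mathcal M}\,e^{\lambda\Delta(\theta)}=e^{n\psi(\lambda/n)}\le e^{\lambda^2/(8n)}.\qquad\square
$$

**Inequality (3).** We may assume $D_{\rm KL}(Q\|P)<\infty$. The density $f=dQ/dP$ then exists and is positive $Q$-almost surely. Discarding the set $\{f=0\}$ and applying Jensen's inequality,

$$
\mathbb E_{\theta\sim P}\,e^{\lambda\Delta(\theta)}\ge\mathbb E_{\theta\sim Q}\,e^{\lambda\Delta(\theta)-\log f(\theta)}\ge e^{\lambda\Delta(Q)-D_{\rm KL}(Q\|P)}.\qquad\square
$$

### A.2 Dependent Validation Sets

Write $c=(2(K-1))^{-1/2}+(2(n-1))^{-1/2}$ and $m=\max(n,K)$.

**Proposition.** *Assume only that the pairs $(\mathcal T_i,\mathcal D_i)$ are i.i.d. and that each $\mathcal D_i^*$, given $(\mathcal T_i,\mathcal D_i)$, consists of $K$ independent draws from $p(x,y\mid\mathcal T_i)$. Then with probability at least $1-\delta$, every $Q$ satisfies*

$$
|\Delta(Q)|\le c\sqrt{D_{\rm KL}(Q\|P)+\log(\sqrt m/\delta)}.
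$$

*In particular, (5) holds.*

*Proof.* Fix $\theta$ and let $r_i=\mathbb E[\ell_i(\theta)\mid\mathcal T_i,\mathcal D_i]$. Define

$$
Y_0=\sqrt n\,\Bigl(er(\theta)-\frac1n\sum_{i=1}^n r_i\Bigr),\qquad Y_i=\sqrt K\,\bigl(r_i-\ell_i(\theta)\bigr)\quad(1\le i\le n).
$$

The calculation proving (2) gives $\mathbb E\,e^{sY_i}\le e^{s^2/8}$ for all real $s$ and all $0\le i\le n$. For $i\ge1$ it is applied conditionally on $(\mathcal T_i,\mathcal D_i)$.

Put $a=n^{-1/2}+K^{-1/2}$. Then $\Delta(\theta)/a$ is a convex combination of the $Y_i$, with weight $1/(a\sqrt n)$ on $Y_0$ and $1/(an\sqrt K)$ on each of the others. Convexity of the exponential gives $\mathbb E\,e^{\lambda\Delta(\theta)}\le e^{a^2\lambda^2/8}$, which takes the place of (2).

Now repeat the proof of Theorem 1 with $\lambda\sim\mathcal N(0,2/c^2)$. Comparing term by term shows that $a\le\sqrt{1-1/m}\,\sqrt2\,c$. Hence

$$
\mathbb E_{\mathcal M}Z\le\Bigl(1-\frac{a^2}{2c^2}\Bigr)^{-1/2}\le\sqrt m,
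\qquad
Z\ge e^{\Delta(Q)^2/c^2-D_{\rm KL}(Q\|P)}\ \text{ for all }Q.
$$

Markov's inequality finishes the proof. $\square$

### A.3 The Theorem Implies Hoeffding's Inequality

Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. Fix $t>0$ and put $p_n=\Pr(\mu-\frac1n\sum_{i\le n}X_i>t)$. Let every label in task $i$ equal $X_i$, and take $\mathcal L(x,y,\phi)=y$, $Q=P$, and $K=n^2$. The coefficient $c$ in (5) then satisfies $c^2=(1+o(1))/(2n)$.

For large $n$ we may apply Theorem 2 with $\delta=n(n^2+1)e^{-t^2/c^2}\le1$, which gives $p_n\le e^{-2nt^2+o(n)}$. Splitting $kr$ variables into $r$ independent blocks of size $k$ shows that $p_k^{\,r}\le p_{kr}$. Taking $r$-th roots and letting $r\to\infty$ yields $p_k\le e^{-2kt^2}$ for every $k$. This is Hoeffding's tail inequality for i.i.d. variables, with its sharp constant.
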